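# Faster Rates for Auto Rate-Tuning by Batch Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch Normalization (BN) makes the loss invariant to the scale of the weights. Arora, Li and Lyu (2019) proved that, as a consequence, any learning rate for these weights drives the gradient norm to zero. Their rates are $T^{-1/2}$ for gradient descent (GD) and, up to logarithms, $T^{-1/4}$ for stochastic gradient descent (SGD). We show that averaging consecutive iterates of the same runs gives polynomially faster rates. Suppose that the loss is infinitely differentiable and the scale-variant parameters stay bounded, as in their sigmoid, tanh and softplus networks. Then, for every $\delta>0$, the rates become $T^{-3/4+\delta}$ and $T^{-1/3+\delta}$. The second rate needs a lower bound on the noise if the learning rate decays more slowly than $t^{-1/2}$. An untuned schedule $t^{-3/5}$ gives $T^{-2/5+\delta}$. No Łojasiewicz or nondegeneracy condition is placed on the critical points. We also prove that the iterates themselves do not beat the old exponents, and that our SGD exponents are optimal for equal-weight window averages.

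## 1 Introduction

Batch Normalization (Ioffe & Szegedy, 2015) replaces the outputs $x_b$ of a neuron on a mini-batch by
$$\mathrm{BN}(x_b)=\gamma\,\frac{x_b-\mu}{\sigma}+\beta ,$$
where $\mu$ and $\sigma^2$ are the batch mean and variance. Multiplying the incoming weight $w$ by a positive number then has no effect on the loss. Gradients are therefore orthogonal to $w$, every step lengthens $w$, and the effective learning rate $\eta_w/\|w\|^2$ decays by itself.

Arora et al. (2019) turned this mechanism into a theorem. With an arbitrary learning rate for the scale-invariant weights, GD reaches gradient norm $O(T^{-1/2})$ in $T$ steps, and SGD reaches $T^{-1/4}$ up to logarithms. Later analyses of general scale-invariant losses, and of the related adaptive methods, have the same two exponents.

**Beyond the classical exponents.** This paper asks: *does an untuned run make more progress than these exponents indicate?* If one looks only at the iterates, the answer is no. Auto-tuning can hold GD at its stability threshold, where it oscillates with amplitude $T^{-1/2}$. The iterates of SGD fluctuate with amplitude $T^{-1/4}$. We show that both effects hide a faster underlying convergence, which weight averaging recovers.

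**A second use of scale-invariance.** Besides tuning the learning rate, scale-invariance reduces the weights to points on a compact product of spheres. A highly smooth function on a compact set takes very few values at its near-stationary points. A method that descends steadily must pass these values quickly. An untuned run need not descend, so our main task is to recover a form of descent from it.

### 1.1 Our contributions

We keep the framework and the training algorithm of Arora et al. (2019). The learning rate $\eta_w$ of the scale-invariant parameters is arbitrary throughout.

1. For GD under the original assumptions, we reduce the dependence of the squared gradient norm on a large $\eta_w$ from $\eta_w^4$ to $\eta_w\log\eta_w$. This is optimal up to the logarithm (Theorem 3.1(i)).
2. For GD on a $C^\infty$ loss, the midpoint of two consecutive iterates has gradient norm $O(T^{-3/4+\delta})$ (Theorem 3.1(ii)). The iterates themselves can all have gradient norm $\Omega(T^{-1/2})$ (Proposition 3.2).
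3. For SGD on a $C^\infty$ loss, a window average has gradient norm $O(T^{-1/3+\delta})$ under the original schedules, and $O(T^{-2/5+\delta})$ under the schedule $t^{-3/5}$ (Theorem 4.1). Both exponents are optimal for such averages (Proposition 4.2).

The averages are selected from the trajectory, without further gradient evaluations.

Items 2 and 3 assume bounded scale-variant parameters. Their constants depend on the dimension, possibly exponentially or worse, and on higher derivatives of the loss. For schedules slower than $t^{-1/2}$, including a constant learning rate, item 3 also needs a lower bound on the noise. We do not know whether the exponent $3/4$ is optimal.

### 1.2 Related works

**Auto rate-tuning.** The closest results are Theorems 3.1 and 4.2 of Arora et al. (2019), which build on WNGrad (Wu et al., 2018). Li et al. (2022) add weight decay and obtain the exponents $1/2$ and $1/4$ with logarithmic dependence on the initial scale. Our noise lower bound is the blockwise form of theirs. The same exponents hold for AdaGrad-Norm (Ward et al., 2019; Faw et al., 2022). Cai et al. (2019) give a finer analysis for least squares.

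**Faster rates for stochastic methods.** Fang et al. (2019) prove the rate $\tilde O(T^{-2/7})$ for averaged SGD with a tuned step size and a Lipschitz Hessian, with almost dimension-free constants. We use their dichotomy: either the iterates leave a small ball and the loss decreases, or they stay and their average is nearly stationary. Our gain comes from a different count of the exits. Variance reduction attains $T^{-1/3}$ with a different, tuned algorithm (Fang et al., 2018). Drori & Shamir (2020) prove lower bounds for SGD.

**Rates under geometric conditions.** Averaging is efficient near a nondegenerate minimum (Polyak & Juditsky, 1992) or a stable manifold of minima (Dereich & Kassing, 2019). The Łojasiewicz inequality gives convergence of descent methods (Absil et al., 2005), and rates for SGD that depend on its exponent (Tadić, 2009). Our exponents are the same for all $C^\infty$ losses. They rest on the quantitative Sard theorem of Yomdin (1983).

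**Large learning rates.** Two-step oscillations are characteristic of the edge of stability (Cohen et al., 2021). Litman (2026) studies them through Hessians averaged along a step, which we also use. Our potential $f-\frac14\|\nabla f\|^2$ is the modified loss of Barrett & Dherin (2021) with the sign of the correction reversed.

## 2 General framework

### 2.1 Motivating examples of neural networks

Our examples are the networks of Arora et al. (2019, Section 2.4). Each layer is followed by their smoothed BN,
$$\gamma\,\frac{w^\top(x_b-u)}{\sqrt{w^\top(S+\epsilon I)w}}+\beta ,$$
where $u$ and $S$ are the mean and covariance of the layer's inputs on the batch. Take sigmoid, tanh or softplus activations, the cross-entropy loss on a finite data set, and weight decay $\lambda>0$ on all $\gamma$ and $\beta$. The loss is $C^\infty$ wherever no weight vector vanishes. By their Lemma C.2, $\gamma$ and $\beta$ stay bounded when their learning rate is at most $1/\lambda$. These networks therefore satisfy (A1) and (A2) below.

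### 2.2 Framework

Write $\theta=(W;g)\in\mathbb R^d$ with $W=(w^{(1)},\dots,w^{(m)})$. Each sample loss $\mathcal F_z$ is unchanged when any block $w^{(i)}$ is multiplied by a positive number. The objective is $\mathcal L=\mathbb E_z\mathcal F_z$. With independent samples $z_t$, training follows
$$w^{(i)}_{t+1}=w^{(i)}_t-\eta_{w,t}\nabla_{w^{(i)}}\mathcal F_{z_t}(\theta_t),\qquad g_{t+1}=g_t-\eta_{g,t}\nabla_g\mathcal F_{z_t}(\theta_t).$$

### 2.3 The intrinsic optimization problem

Let $v^{(i)}=w^{(i)}/\|w^{(i)}\|$ and $\tilde\theta=(V;g)$. As in Arora et al. (2019), we measure stationarity at the normalized point:
$$\mathcal G(\theta):=\|\nabla\mathcal L(\tilde\theta)\|.$$
We also write
$$\hat\eta^{(i)}_t=\eta_{w,t}/\|w_t^{(i)}\|^2,\qquad p_t^{(i)}=\|\nabla_{v^{(i)}}\mathcal F_{z_t}(\tilde\theta_t)\|.$$

**Lemma 2.1** (Arora et al., 2019, Lemmas 2.2 and 2.4). *The gradient $\nabla_{w^{(i)}}\mathcal F_z(\theta)$ equals $\nabla_{v^{(i)}}\mathcal F_z(\tilde\theta)/\|w^{(i)}\|$ and is orthogonal to $w^{(i)}$. Consequently*
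$$\|w^{(i)}_{t+1}\|^2=\|w^{(i)}_t\|^2\big(1+(\hat\eta_t^{(i)}p_t^{(i)})^2\big).$$

### 2.4 Assumptions on the loss

**(A1)** Each $\mathcal F_z$ is $C^2$ where all $w^{(i)}\neq0$, and $\mathcal L\ge\mathcal L_{\min}$. At normalized points, the Hessian blocks of $\mathcal F_z$ have norms at most $L^{vv}_{ij}$, $L^{vg}_i$ and $L^{gg}$.

This is the original smoothness assumption. It is needed only for $g$ in a convex set containing the iterates.

**(A2)** $\mathcal L$ is $C^\infty$ where all $w^{(i)}\ne0$. Almost surely $\|g_t\|\le R$ for $t\le T$. Moreover, $\|\nabla\mathcal F_z(V;g)\|\le B$ whenever $\|g\|\le R$.

**(A3)** $\mathbb E_z\|\nabla_{v^{(i)}}\mathcal F_z(V;g)\|^2\ge\sigma_0^2>0$ for all $i$ whenever $\|g\|\le R$.

Assumption (A3) is a real restriction: a neuron with $\gamma=0$ violates it. For blocks of dimension at least two, it can be enforced without changing $\mathcal L$. One adds $\sum_i\langle\zeta^{(i)},v^{(i)}\rangle$ to the sample loss, with independent $\zeta^{(i)}$ uniform on a small sphere.

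**Constants.** Except in Theorem 3.1(i) and Proposition 3.2(i), constants may depend on:

- $d$, $\delta$, the learning rate parameters and the norms $\|w_0^{(i)}\|$;
- the constants in the assumptions;
- bounds on $\mathcal L$ and finitely many of its derivatives at normalized points with $\|g\|\le R+1$.

They depend on nothing else, and $T$ is assumed to exceed such a constant. The notation $\tilde O$ also hides powers of $\log T$.

### 2.5 Key observation: near-stationary points have few loss values

We use the following form of the theorem of Yomdin (1983), and recall his argument.

**Lemma 2.2.** *Let $X\subset\mathbb R^d$ be compact, $\nu>0$ and $k=\lceil d/\nu\rceil+1$. Let $h$ have bounded $C^k$ norm on the $\rho$-neighborhood of $X$. For every $b>0$, the set*
$$\{h(x):x\in X,\ \|\nabla h(x)\|\le b\}$$
*is covered by $C(1+b^{-\nu})$ intervals of length $b$. Here $C$ depends only on $d$, $k$, $\rho$, the diameter of $X$ and the $C^k$ norm.*

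*Proof.* Since $h$ is bounded, we may assume that $b$ is small. Cover $X$ by $O(b^{-\nu})$ cubes of side $b^{1/(k-1)}$. On each cube, the Taylor polynomial $P$ of degree $k-1$ satisfies $|h-P|+\|\nabla h-\nabla P\|\le C'b$.

The subset of the cube where $\|\nabla P\|\le(C'+1)b$ is semialgebraic, with complexity depending only on $d$ and $k$. Such a set has $O(1)$ components, and any two points of a component are joined within it by a curve of length $O(1)$ (Yomdin & Comte, 2004, Chapter 4). So $P$, and hence $h$, varies by $O(b)$ on each component. ∎

## 3 Training by full-batch gradient descent

In this section $\mathcal F_{z_t}=\mathcal L$.

### 3.1 Settings and main theorem

**Assumptions on learning rates.** Both rates are constant. The rate $\eta_w>0$ is arbitrary, and $0<\eta_g\le2(1-c_g)/L^{gg}$ for some $c_g\in(0,1)$.

**Theorem 3.1.** *(i) Under (A1),*
$$\sum_{t\ge0}\mathcal G(\theta_t)^2\le C\Big(\eta_w+\frac1{\eta_w}+\frac1{\eta_g}\Big)\log(2+\eta_w).$$
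*Here $C$ is polynomial in $m$, the smoothness constants, $1/L^{gg}$, $1/c_g$, $\|w_0^{(i)}\|^{\pm1}$ and $\mathcal L(\theta_0)-\mathcal L_{\min}$, and depends on nothing else.*

*(ii) Assume also (A2). Let $t^*$ minimize $\|\theta_{t+2}-\theta_t\|+\|\theta_{t+1}-\theta_t\|^2$ over $0\le t\le T-2$. Then, for every $\delta>0$,*
$$\mathcal G\Big(\frac{\theta_{t^*}+\theta_{t^*+1}}2\Big)=O\big(T^{-3/4+\delta}\big).$$

For comparison, Arora et al. (2019) bound $T\min_{t<T}\mathcal G(\theta_t)^2$ by a multiple of $1/\eta_w+\eta_w^4+(1+\eta_w^2)/\eta_g$. The next result shows that part (i) is nearly optimal in $\eta_w$, and that part (ii) fails without the midpoint.

**Proposition 3.2.** *(i) There are a loss and an initialization such that, for every $\eta_w>0$, we have $\mathcal G(\theta_t)\ge1/2$ for all $t\le(\eta_w+1/\eta_w)/8$.*

*(ii) For every $\eta_w>0$ and all large $T$, there is an instance of Theorem 3.1(ii), with constants independent of $T$, on which $\min_{t\le T}\mathcal G(\theta_t)\ge1/(2\eta_w\sqrt T)$.*

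### 3.2 Proof sketch

For part (i), we expand the loss along great circles. One step rotates a weight by less than $\pi/2$ however large $\eta_w$ is. This limits the total increase of the loss to $O(\log(2+\eta_w))$.

For part (ii), let $x=(W/\sqrt{\eta_w};\,g/\sqrt{\eta_g})$ and $f(x)=\mathcal L(\theta)$. Then $x_{t+1}=x_t-u_t$ with $u_t=\nabla f(x_t)$. Define
$$a_t=\|u_t\|,\qquad \mu_t=\tfrac12\|u_t+u_{t+1}\|=\tfrac12\|x_{t+2}-x_t\|,\qquad E=f-\tfrac14\|\nabla f\|^2 .$$
The following lemma holds even when the Hessian has eigenvalues above the stability threshold $2$.

**Lemma 3.3** (Two-step inequalities). *Suppose that $x_t,x_{t+1},x_{t+2}$ lie in a ball on which the second and third derivatives of $f$ are $O(1)$. Then $a_{t+1}\le Ca_t$, and*
$$\max\Big\{\big\|\nabla f\big(\tfrac{x_t+x_{t+1}}2\big)\big\|,\ \|\nabla E(x_t)\|\Big\}\le\mu_t+Ca_t^2, \tag{1}$$
$$E(x_{t+2})-E(x_t)\le-\mu_t^2-\mu_{t+1}^2+C\mu_ta_t^2, \tag{2}$$
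$$\|u_{t+2}-u_t\|^2\le a_t^2-2a_{t+1}^2+a_{t+2}^2+C\mu_ta_t^2. \tag{3}$$

By (2), $E$ decreases up to the error $\mu_ta_t^2$. Short bursts of oscillation could make this error large, but (3) limits how quickly a burst can grow and decay. On a suitable interval of length $n\approx T^{3/4}$, we obtain $\sum\mu_t^2=O(D+1/n)$, where $D$ is the net change of $E$.

Most points of the interval then have $\|\nabla E\|$ at most about $\sqrt{D/n}$. By Lemma 2.2, many of them have values of $E$ within about $\sqrt{D/n}$ of each other. We repeat the argument with this smaller value of $D$ and approach the fixed point $D=1/n$. Appendix A gives the full proof.

## 4 Training by stochastic gradient descent

### 4.1 Settings and main theorem

**Assumptions on learning rates.** For $\alpha\in[0,1)$, put $\bar\alpha=\max\{\alpha,1/2\}$ and
$$\eta_{w,t}=\eta_w(t+1)^{-\alpha},\qquad\eta_{g,t}=\eta_g(t+1)^{-\bar\alpha}.$$
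For $\alpha\le1/2$ these are the schedules of Arora et al. (2019). Both $\eta_w$ and $\eta_g$ may be any positive numbers for which (A2) holds.

**The output.** Fix $\delta\in(0,1/6]$. Let $T_0=\lceil T/2\rceil$ and $n=\lceil T^{4\bar\alpha/3-\delta/2}\rceil$. Define the norm
$$\|\theta\|_s^2=\sum_i\frac{\|w^{(i)}\|^2}{\|w_s^{(i)}\|^2}+\|g\|^2 .$$
Among $s\in\{T_0,T_0+n,T_0+2n,\dots\}$ with $s+n\le T$, choose one minimizing the *radius* $\max_{0\le j\le n}\|\theta_{s+j}-\theta_s\|_s$. Output
$$\bar\theta=\frac1n\sum_{j=0}^{n-1}\theta_{s+j}.$$
If a weight block of this average vanishes, output $\theta_T$ instead.

**Theorem 4.1.** *Let $0\le\alpha\le3/5$. Assume (A1) and (A2), and assume (A3) if $\alpha<1/2$. With probability at least $1-T^{-2}$,*
$$\mathcal G(\bar\theta)=O\big(T^{-2\bar\alpha/3+\delta}\big).$$
*In particular,*
$$\mathbb E\big[\mathcal G(\bar\theta)^2\big]=\begin{cases}O(T^{-2/3+2\delta}) & 0\le\alpha\le1/2,\\ O(T^{-4/5+2\delta}) & \alpha=3/5.\end{cases}$$

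The corresponding bound of Arora et al. (2019) is $\min_{t<T}\mathbb E[\mathcal G(\theta_t)^2]=\tilde O(T^{-1/2})$. Our exponents are sharp, and no schedule with $3/5<\alpha<1$ does better.

**Proposition 4.2.** *Let $\alpha\in[0,1)$, $\eta_g\in(0,1/2]$ and $\delta\in(0,1/6)$. For all large $T$ there is an instance satisfying (A1)–(A3), with dimension and constants independent of $T$, on which the following both hold with probability at least $1/2$.*

- *Every iterate with $T_0\le t\le T$ has $\mathcal G(\theta_t)=\Omega(T^{-\bar\alpha/2-\delta})$.*
- *Every equal-weight average of consecutive iterates from this range has $\mathcal G=\Omega\big(T^{-\min\{2\bar\alpha/3,\,1-\bar\alpha\}-\delta}\big)$.*

### 4.2 Proof sketch

We ignore factors $T^{O(\delta)}$. During the second half of training, auto-tuning puts every effective learning rate at the order $\eta=T^{-\bar\alpha}$. Let $r=\eta^{1/3}$, which is the distance that noise alone covers in $n=\eta^{-4/3}$ steps. If a window stays in a ball of radius $r$, its average has gradient norm about $r^2=\eta^{2/3}$.

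Suppose that no window does. Then the run leaves such balls at least $T/n$ times. An exit taking $\tau$ steps passes near a point with gradient norm at most about $b=r/(\eta\tau)$, and it lowers the loss by at least about $rb$. By Lemma 2.2, the loss values near such points occupy a set of total length about $b$. So there are only about $b/(rb)=1/r$ exits at each scale of $\tau$.

This forces $T\lesssim n/r=\eta^{-5/3}$. With the factors $T^{\delta}$ restored, that is a contradiction for $\bar\alpha\le3/5$. Appendix B gives the full proof.

## 5 Conclusions and future works

For smooth normalized networks, the exponents $1/2$ and $1/4$ describe the oscillation of untuned iterates. Averages of the same iterates converge polynomially faster, still with an arbitrary learning rate for the scale-invariant weights.

Several questions remain. The best exponent for midpoints of GD lies between $3/4$ and $1$, where the upper limit comes from a loss of slope $1/T$. Our proof for $\alpha<1/2$ uses (A3) to keep the effective learning rates comparable, and it does not cover a mixture of noisy and noiseless blocks. It would also be useful to find architectures for which the constant in Lemma 2.2 is polynomial in the dimension.

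## A Proof for Full-Batch Gradient Descent

*Proof for Theorem 3.1(i).* Let
$$C_0=1+\sum_{i,j}L^{vv}_{ij}+\frac{\sum_i(L_i^{vg})^2}{c_gL^{gg}}.$$
Differentiating $\langle w^{(i)},\nabla_{w^{(i)}}\mathcal L\rangle=0$ gives $\nabla_{w^{(i)}}\mathcal L=-(\nabla^2_{w^{(i)}}\mathcal L)\,w^{(i)}$. Hence $p_t^{(i)}\le L_{ii}^{vv}\le C_0$.

Step $t$ rotates $v^{(i)}$ along a great circle through the angle $\psi_t^{(i)}=\arctan(\hat\eta_t^{(i)}p_t^{(i)})$. Join $\tilde\theta_t$ to $\tilde\theta_{t+1}$ at constant speed, along these arcs and a segment in $g$. The acceleration of each block is radial, and so is orthogonal to the gradient. Write $\ell_t=\|\nabla_g\mathcal L(\theta_t)\|$. Taylor's formula along this path gives
$$\begin{aligned}
\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)
&\le-\sum_i\psi_t^{(i)}p_t^{(i)}-\eta_g\ell_t^2+\frac12\sum_{i,j}L^{vv}_{ij}\psi_t^{(i)}\psi_t^{(j)}+\eta_g\ell_t\sum_iL_i^{vg}\psi_t^{(i)}+\frac{L^{gg}}2\eta_g^2\ell_t^2\\
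&\le\sum_i\Big(C_0(\psi_t^{(i)})^2-\psi_t^{(i)}p_t^{(i)}\Big)-\frac{c_g}2\eta_g\ell_t^2 .
\end{aligned}\tag{4}$$
The second line uses the bound on $\eta_g$, and Young's inequality for the mixed term.

Fix a block and omit its index. Lemma 2.1 gives
$$\hat\eta_t/\hat\eta_{t+1}=1+\hat\eta_t^2p_t^2,\qquad1/\hat\eta_{t+1}-1/\hat\eta_t=\hat\eta_tp_t^2. \tag{5}$$
Call $t$ *early* for this block if $\hat\eta_t>1/(4C_0)$, and *late* otherwise.

At a late step, $\hat\eta_tp_t\le1/4$, so $\frac34\hat\eta_tp_t\le\psi_t\le\hat\eta_tp_t$. The block then contributes at most $-\frac12\hat\eta_tp_t^2$ to (4).

For early steps we use $(\arctan x)^2\le4\log(1+x^2)$. Telescope (5) over the early steps that are followed by another early step. Over these steps,
$$\sum\psi_t^2\le4\log_+(4C_0\hat\eta_0),\qquad\sum p_t^2\le4C_0\sum\hat\eta_tp_t^2\le16C_0^2 .$$
There is at most one other early step. It has $\psi_t^2\le3$ and $p_t\le C_0$, and it increases $1/\hat\eta$ by at most $\hat\eta_0C_0^2$.

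Summing (4) over $t$ now gives
$$\frac12\sum_i\sum_{t\text{ late}}\hat\eta_t^{(i)}(p_t^{(i)})^2+\frac{c_g}2\eta_g\sum_t\ell_t^2\le\Delta,$$
where
$$\Delta:=\mathcal L(\theta_0)-\mathcal L_{\min}+C_0\sum_i\big(3+4\log_+(4C_0\hat\eta_0^{(i)})\big)=O(\log(2+\eta_w)).$$
By (5), for all $t$,
$$1/\hat\eta_t^{(i)}\le1/\hat\eta_0^{(i)}+4C_0+\hat\eta_0^{(i)}C_0^2+2\Delta=O(\eta_w+1/\eta_w). \tag{6}$$
Therefore
$$\sum_t\mathcal G(\theta_t)^2\le17mC_0^2+2\Delta\sup_{i,t}\frac1{\hat\eta_t^{(i)}}+\frac{2\Delta}{c_g\eta_g},$$
which is the claim. ∎

*Proof for Lemma 3.3.* The gradient is Lipschitz on the ball, so $a_{t+1}\le Ca_t$.

We have $\nabla E(x_t)=u_t-\frac12\nabla^2f(x_t)u_t$. By Taylor expansion, both $\nabla f(x_t-u_t/2)$ and $(u_t+u_{t+1})/2$ differ from this vector by $O(a_t^2)$. This proves (1).

Next, consider the error of the trapezoid rule,
$$\mathcal R(x,y)=f(y)-f(x)-\tfrac12\langle\nabla f(x)+\nabla f(y),\,y-x\rangle .$$
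Direct substitution gives
$$E(x_{t+1})-E(x_t)=-\mu_t^2+\mathcal R(x_t,x_{t+1}).$$
The function $\mathcal R$ is antisymmetric, and
$$\nabla_x\mathcal R(x,y)=\tfrac12\big(\nabla f(y)-\nabla f(x)-\nabla^2f(x)(y-x)\big)=O(\|y-x\|^2).$$
Two consecutive errors therefore nearly cancel:
$$\mathcal R(x_t,x_{t+1})+\mathcal R(x_{t+1},x_{t+2})=\mathcal R(x_t,x_{t+1})-\mathcal R(x_{t+2},x_{t+1})=O(\mu_ta_t^2).$$
This proves (2).

Finally, let $H_t$ be the average of $\nabla^2f$ over the segment $[x_t,x_{t+1}]$, so that $u_{t+1}=(I-H_t)u_t$. The segments defining $H_t$ and $H_{t+1}$ share the endpoint $x_{t+1}$, and their other endpoints are $2\mu_t$ apart. Hence $\|H_{t+1}-H_t\|=O(\mu_t)$. Since $H_t$ is symmetric,
$$a_{t+1}^2=\langle u_t,(I-H_t)u_{t+1}\rangle=\langle u_t,u_{t+2}\rangle+O(\mu_ta_t^2).$$
Expanding $\|u_{t+2}-u_t\|^2$ gives (3). ∎

We now assume (A2). By (6) and Lemma 2.1, all weight norms stay between two positive constants. So the $x_t$ lie in a fixed compact set $X$, and $f$ and $E$ have bounded derivatives of each order on a fixed neighborhood of $X$. Part (i) gives $\sum_ta_t^2=O(1)$.

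Let $n=\lfloor T^{3/4}\rfloor$ and $q=n^{-1/3}$. By pigeonhole, some set $J\subset[0,T-2]$ of $n$ consecutive times satisfies
$$\sum_{t\in J}a_t^2=O(n/T)=O(q). \tag{7}$$
In particular the steps in $J$ are small, so Lemma 3.3 applies throughout $J$.

Call $t\in J$ *calm* if $t$ is even and $a_t^2\le C_1q^4$. Since $q^4=q/n$, Markov's inequality gives at least $n/4$ calm times when $C_1$ is a large enough constant.

**Lemma A.1.** *For calm times $s<e$,*
$$\sum_{t=s}^{e-1}\mu_t^2\le C\big(|E(x_s)-E(x_e)|+1/n\big).$$

*Proof.* Let $M$ be the left side, and put
$$D=|E(x_s)-E(x_e)|,\qquad Z=\sum_{t=s}^{e-1}\mu_ta_t^2 .$$
Summing (2) over even $t$ gives $M\le D+CZ$. If $Z\le q^4$ we are done, so assume $Z>q^4$.

The second differences in (3) telescope, which gives
$$\sum_{t=s}^{e-2}\|u_{t+2}-u_t\|^2\le a_s^2+a_e^2+CZ=O(Z).$$
Also $|a_{t+2}^2-a_t^2|\le(a_t+a_{t+2})\|u_{t+2}-u_t\|$. By Cauchy–Schwarz and (7), every even $t\in[s,e]$ satisfies
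$$a_t^2\le a_s^2+O(\sqrt{qZ})=O(\sqrt{qZ}).$$
The same bound holds for odd $t$, because $a_t\le Ca_{t-1}$. Using Cauchy–Schwarz and (7) again,
$$Z^2\le M\sum_{t=s}^{e-1}a_t^4=O\big(Mq\sqrt{qZ}\big).$$
Thus $Z=O(qM^{2/3})$. Young's inequality gives $M\le D+M/2+O(q^3)$, and $q^3=1/n$. ∎

*Proof for Theorem 3.1(ii).* We may assume $\delta<1$. Choose $K$ with $2^{-K}\le\delta/2$, and let $\nu=\delta/(2K)$. We construct sets of calm times $S_0\supset S_1\supset\dots\supset S_K$ with two properties:

- $|S_k|=\Omega(n^{1-k\nu})$;
- the values $E(x_t)$, $t\in S_k$, lie in an interval of length $D_k=C_k'\,n^{-1+2^{-k}+k\nu}$, for a constant $C_k'\ge1$.

Let $S_0$ be the set of all calm times. It has both properties because $E$ is bounded on $X$.

Given $S_k$, apply Lemma A.1 to its first and last elements. By Markov's inequality, at least a third of the times $t\in S_k$ satisfy $\mu_t^2=O(D_k/|S_k|)$. These times are calm, so $a_t^2=O(1/n)$. By (1), for a suitable $C'_{k+1}$, they satisfy
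$$\mu_t+a_t^2\le D_{k+1}\qquad\text{and}\qquad\|\nabla E(x_t)\|\le D_{k+1}.$$
Lemma 2.2, applied to $E$, covers their values $E(x_t)$ by $O(n^\nu)$ intervals of length $D_{k+1}$. Let $S_{k+1}$ consist of those times whose values fall in the most populated interval. This completes the induction.

Every $t\in S_K$ has $\mu_t+a_t^2=O(n^{-1+\delta})$. The quantity minimized by $t^*$ is within constant factors of $\mu_t+a_t^2$, so the same bound holds at $t^*$. In particular $a_{t^*}$ is small, and (1) applies at $t^*$. Since the weight norms are bounded, $\mathcal G=O(\|\nabla f\|)$ at the midpoint. This gives the bound $O(T^{-3/4+\delta})$. ∎

## B Proof for Stochastic Gradient Descent

Set
$$\eta=T^{-\bar\alpha},\qquad\varepsilon=T^{-\delta/4},\qquad r=\eta^{1/3}/\varepsilon,\qquad b_\tau=\frac r{\eta\tau}.$$
Then $n=\lceil\eta^{-4/3}\varepsilon^2\rceil$. For $1\le\tau\le2n$, substitution gives
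$$r\le\varepsilon,\qquad r^2=O(\varepsilon b_\tau),\qquad\tau^{-1/2}=O(\varepsilon^2b_\tau),\qquad\eta=O(\varepsilon^4rb_\tau),\qquad n/T=O(\varepsilon^3r). \tag{8}$$
The last relation uses $\bar\alpha\le3/5$.

**Lemma B.1.** *With probability $1-e^{-\Omega(T)}$ over the first $T_0$ samples, the following holds almost surely over the later samples. For all $i$ and $T_0\le t\le T$,*
$$\Omega\big(\eta/\sqrt{\log T}\big)\le\hat\eta_t^{(i)}\le O(\eta).$$

*Proof.* Omit $i$. Since $p_t\le B$ and the norms increase, Lemma 2.1 gives
$$2\eta_{w,t}^2p_t^2\le\|w_{t+1}\|^4-\|w_t\|^4\le C\eta_{w,t}^2 .$$
So $\|w_T\|^4$ is $O(T^{1-2\alpha})$ for $\alpha<1/2$, is $O(\log T)$ for $\alpha=1/2$, and is $O(1)$ for $\alpha>1/2$. This proves the lower bound.

For $\alpha\ge1/2$, the upper bound follows from $\|w_t\|\ge\|w_0\|$. For $\alpha<1/2$, (A3) and Azuma's inequality give $\sum_{t<T_0}p_t^2\ge\sigma_0^2T_0/2$ with probability $1-e^{-\Omega(T)}$. Then $\|w_{T_0}\|^4=\Omega(T^{1-2\alpha})$, which gives the upper bound. ∎

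From now on we condition on a history up to time $T_0$ for which Lemma B.1 holds.

**Local coordinates.** Fix $s\ge T_0$. Let $\Lambda_t$ be the diagonal matrix of learning rates at time $t$, and put
$$A=(\Lambda_s/\eta)^{1/2},\qquad y_j=A^{-1}(\theta_{s+j}-\theta_s),\qquad f(y)=\mathcal L(\theta_s+Ay).$$
By scale-invariance, $f(y)=\mathcal L(\tilde\theta_s+\tilde Ay)$. Here $\tilde A$ equals $(\hat\eta_s^{(i)}/\eta)^{1/2}$ on block $i$ and $(\eta_{g,s}/\eta)^{1/2}$ on $g$. Lemma B.1 gives $\|\tilde A\|=O(1)$ and $\|\tilde A^{-1}\|=\tilde O(1)$.

On a ball of constant radius around $0$, the first three derivatives of $f$ are therefore $O(1)$, and
$$\mathcal G(\theta_s+Ay)=\tilde O(\|\nabla f(y)\|),\qquad\|Ay\|_s=\|\tilde Ay\|. \tag{9}$$

With $D_j=\Lambda_{s+j}\Lambda_s^{-1}$, the update is exactly
$$y_{j+1}=y_j-\eta\big(D_j\nabla f(y_j)+\xi_j\big),\qquad\xi_j=D_jA\big(\nabla\mathcal F_{z_{s+j}}-\nabla\mathcal L\big)(\theta_{s+j}). \tag{10}$$
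The $\xi_j$ are martingale differences. They are $O(1)$, because $\|\tilde A\|=O(1)$ and the weight norms increase. For $j\le2n$ we have $\|D_j-I\|=O(n/T)=O(r)$.

**The good event.** Choose measurably an orthonormal eigenbasis of $H=\nabla^2f(0)$. For an eigenpair $(\lambda,e)$ and $1\le\tau\le2n$, define
$$S=\eta\sum_{j<\tau}(1-\eta\lambda)^j,\qquad\pi_j=\frac{\eta(1-\eta\lambda)^{\tau-1-j}}S\quad(0\le j<\tau).$$
For large $T$ we have $1-\eta\lambda>0$. Thus $\pi$ is a probability vector determined by the history at time $s$. By Azuma's inequality, each of the bounds
$$\Big\|\sum_{j<\tau}\xi_j\Big\|\le\sqrt\tau\log T,\qquad\Big|\sum_{j<\tau}\pi_j\langle\xi_j,e\rangle\Big|\le\|\pi\|_2\log T \tag{11}$$
fails with probability $e^{-\Omega(\log^2T)}$. Take a union bound over all $s$, $\tau$ and $e$ with $s+\tau\le T$. Together with Lemma B.1, the total failure probability is at most $T^{-2}$. The rest of the argument is deterministic on the event (11).

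The next two lemmas adapt the dichotomy of Fang et al. (2019) to the update (10).

**Lemma B.2.** *Let $1\le\tau\le2n$, and suppose that $\|y_j\|=\tilde O(r)$ for all $j\le\tau$. Put $\bar y=\frac1\tau\sum_{j<\tau}y_j$. Then*
$$\|\nabla f(\bar y)\|=\tilde O(b_\tau),\qquad\max_{j\le\tau}\|\nabla f(y_j)\|=\tilde O(b_\tau+r),\qquad|f(\bar y)-f(0)|=\tilde O(b_\tau).$$

*Proof.* Summing (10), and using (11) and (8),
$$\frac1\tau\sum_{j<\tau}D_j\nabla f(y_j)=-\frac{y_\tau}{\eta\tau}-\frac1\tau\sum_{j<\tau}\xi_j=\tilde O(b_\tau).$$
Expand $\nabla f$ around $\bar y$. The linear terms average to zero, so
$$\frac1\tau\sum_{j<\tau}\nabla f(y_j)=\nabla f(\bar y)+\tilde O(r^2).$$
Moreover, $\|(D_j-I)\nabla f(y_j)\|\le O(r)\|\nabla f(\bar y)\|+\tilde O(r^2)$. Hence
$$(1-O(r))\|\nabla f(\bar y)\|=\tilde O(b_\tau+r^2)=\tilde O(b_\tau).$$
The other two bounds follow from the Lipschitz continuity of $\nabla f$ and from $r^2=O(b_\tau)$. ∎

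**Lemma B.3.** *Suppose that $\tau\le2n$ is the first index with $\|y_\tau\|\ge r$. Then $f(y_\tau)\le f(0)-rb_\tau/10$.*

*Proof.* Steps inside the ball have length $O(\eta)$, so $\|y_\tau\|\le2r$ and Lemma B.2 applies. Write (10) as
$$y_{j+1}=y_j-\eta\big(\nabla f(0)+Hy_j+\xi_j+\omega_j\big).$$
By Lemma B.2 and (8),
$$\omega:=\max_{j<\tau}\|\omega_j\|=\tilde O(r^2+rb_\tau)=\tilde O(\varepsilon b_\tau).$$

Fix an eigenpair $(\lambda,e)$, and let
$$y=\langle y_\tau,e\rangle,\qquad c=\langle\nabla f(0),e\rangle,\qquad\zeta=\sum_{j<\tau}\pi_j\langle\xi_j+\omega_j,e\rangle,\qquad P=\frac1S-\frac\lambda2 .$$
Solving the linear recursion gives $y=-S(c+\zeta)$. We claim that
$$P\ge\frac1{3\eta\tau},\qquad\|\pi\|_2^2\le2\eta P. \tag{12}$$

Note that $\lambda S=1-(1-\eta\lambda)^\tau$. For the first bound there are three cases.

- If $\lambda\ge0$, then $\lambda\le1/S$ and $S\le\eta\tau$, so $P\ge1/(2S)\ge1/(2\eta\tau)$.
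- If $-1/(\eta\tau)\le\lambda<0$, then $S\le3\eta\tau$ and $P\ge1/S$.
- If $\lambda<-1/(\eta\tau)$, then $P\ge|\lambda|/2\ge1/(2\eta\tau)$.

For the second bound,
$$\|\pi\|_2^2\le\max_j\pi_j\le\eta\max\{1/S,\ 1/S-\lambda\}\le2\eta P .$$

By (11) and (12), $\zeta^2\le2\omega^2+4\eta P\log^2T$. The contribution of the direction $e$ to the quadratic model of $f$ is therefore
$$cy+\frac\lambda2y^2=-Py^2-\zeta y\le-\frac P2y^2+\frac{\zeta^2}{2P}\le-\frac{y^2}{6\eta\tau}+3\eta\tau\omega^2+2\eta\log^2T.$$
Sum over the $d$ directions and add the Taylor remainder $O(r^3)$. Using $\eta\tau b_\tau=r$ and (8),
$$f(y_\tau)-f(0)\le-\frac{rb_\tau}6+\tilde O(\varepsilon)\,rb_\tau\le-\frac{rb_\tau}{10}.\qquad∎$$

*Proof for Theorem 4.1.* We first show that for some $s\in[T_0,T-2n]$, the local coordinates at $s$ satisfy $\|y_j\|<r$ for all $j\le2n$.

Suppose not. Start at $s_0=T_0$. While $s_k\le T-2n$, let $\tau_k\le2n$ be the exit time from $s_k$, and put $s_{k+1}=s_k+\tau_k$. By (8), the number $N$ of exits satisfies
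$$N=\Omega(T/n)=\Omega\big(1/(\varepsilon^3r)\big). \tag{13}$$
By Lemma B.3, the values $\mathcal L(\theta_{s_k})$ decrease with $k$.

Fix a power of two $\tau\le2n$, and consider the indices $k$ with $\tau\le\tau_k<2\tau$. By Lemma B.3 and monotonicity, their values $\mathcal L(\theta_{s_k})$ are pairwise at least $rb_\tau/20$ apart.

By Lemma B.2 and (9), each of these values is within $\tilde O(b_\tau)$ of the loss at a normalized point with gradient norm $\tilde O(b_\tau)$. That point has $\|g\|\le R$, since its $g$ is an average of iterates. Apply Lemma 2.2 to $\mathcal L$ on the compact set of normalized points with $\|g\|\le R$, taking $\nu=\delta/4$. Since $b_\tau\ge1/T$, the values lie in $O(T^\nu)=O(1/\varepsilon)$ intervals of length $\tilde O(b_\tau)$.

There are therefore $\tilde O(1/(\varepsilon r))$ such indices. Summing over the $O(\log T)$ choices of $\tau$ gives $N=\tilde O(1/(\varepsilon r))$. This contradicts (13) for large $T$.

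So the required $s$ exists. The interval $[s,s+2n]$ contains a candidate window $[s',s'+n]$. Since the weight norms increase, $\|\cdot\|_{s'}\le\|\cdot\|_s$. By (9), this window has radius $O(r)$.

The selected window therefore also has radius $O(r)$. In its own local coordinates, $\|y_j\|=\tilde O(r)$ for $j\le n$. In particular, no weight block of its average vanishes. Lemma B.2 and (9) give
$$\mathcal G(\bar\theta)=\tilde O(b_n)=\tilde O(\eta^{2/3}\varepsilon^{-3})=O\big(T^{-2\bar\alpha/3+\delta}\big).$$
Off the good event we still have $\mathcal G(\bar\theta)\le B$. This gives the bounds in expectation. ∎

## C Proof for the Lower Bounds

*Proof for Proposition 3.2.* We use one block $w\in\mathbb R^2$ with polar angle $\phi$ and $\|w_0\|=1$.

(i) Take $\mathcal L=\sin\phi$ and $\phi_0=\pi/4$. After one step, $|\phi_1|\le\pi/4$ and
$$\hat\eta_1=\frac{\eta_w}{1+\eta_w^2/2}\le\frac2{\eta_w+1/\eta_w}.$$
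Each later step changes $\phi$ by at most $\hat\eta_1$. For $t\le(\eta_w+1/\eta_w)/8$, we therefore have $|\phi_t|\le\pi/4+1/4<\pi/3$. Hence $\mathcal G(\theta_t)=\cos\phi_t\ge1/2$.

(ii) Let $s=1/(4\sqrt T)$ and $\kappa=-2\log\cos2s$, so that $\kappa\le1/(2T)$. Let $\chi$ be a smooth, compactly supported function equal to $1$ on $[-1,2]$. Define
$$\mathcal L(w;g)=\chi(g)\Big[\frac{e^g(\sin^2\phi-\sin^2s)}{\eta_w\cos2s}-\frac\kappa{\eta_g}\,g\Big].$$
Whenever $\kappa\le\eta_g$, the derivatives of each order at normalized points are bounded in terms of $\eta_w$ and the order alone. Let $L^{gg}$ be the resulting bound, fix $\eta_g=1/L^{gg}$, and take $T$ large enough that $\kappa\le\eta_g$.

Start at $\phi_0=s$ and $g_0=0$. We claim that, for $t\le T$,
$$\phi_t=(-1)^ts,\qquad g_t=\kappa t,\qquad\hat\eta_t=\eta_we^{-\kappa t}.$$
At such a point $\partial_g\mathcal L=-\kappa/\eta_g$ and $\hat\eta_tp_t=\tan2s$. So $g$ increases by $\kappa$, the angle moves by $2s$ across zero, and $\hat\eta$ is multiplied by $\cos^22s=e^{-\kappa}$. This proves the claim by induction. It follows that
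$$\mathcal G(\theta_t)\ge p_t\ge\frac{\tan2s}{\eta_w}\ge\frac1{2\eta_w\sqrt T}.\qquad∎$$

*Proof for Proposition 4.2.* Let $\eta=T^{-\bar\alpha}$. Take one block $w\in\mathbb R^2$, and let $g=(h,c,u)\in\mathbb R^D\times\mathbb R^2\times\mathbb R$ with $D=\lceil3/\delta\rceil$. Write $(\rho,\phi)$ for the polar coordinates of $c$. The sample loss is
$$\tfrac12\|h-\zeta\|^2+\Big[\tfrac12(\rho-1)^2+\cos(\phi-\zeta')\Big]+T^{\bar\alpha-1}u+\langle\zeta'',v\rangle .$$
Here $\zeta$, $\zeta'$ and $\zeta''$ are independent and uniform on $[-1,1]^D$, $[0,2\pi)$ and the unit circle, respectively. The bracket is smoothly cut off inside $\rho<1/2$, and the term in $u$ is cut off outside a large fixed interval. The last term has mean zero and ensures (A3). Start at $h_0=0$, $\rho_0=1$ and $u_0=0$. The three parts of $g$ evolve independently.

**The slope.** Up to time $T$, the coordinate $u$ moves by $O(1)$. So every average has gradient norm at least $T^{\bar\alpha-1}$.

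**Short windows.** We have $h_{t+1}=(1-\eta_{g,t})h_t+\eta_{g,t}\zeta_t$, so $h_t$ stays in the cube. Let $\bar h$ be the average over a window of length $\ell$ starting at $s\ge T_0$. It is a nonnegative combination of the $\zeta_j$, and the indices in $[s-\lceil1/\eta\rceil,\,s+\ell)$ carry total weight at least $1-e^{-\eta_g}$.

By Cauchy–Schwarz, each coordinate of $\bar h$ has variance $\Omega(1/(\ell+1/\eta))$. The coordinates are independent and log-concave. A log-concave density on $\mathbb R$ is bounded by the reciprocal of its standard deviation, so
$$\Pr\big[\|\bar h\|\le T^{-\delta}(\ell+1/\eta)^{-1/2}\big]=O(T^{-\delta D})=O(T^{-3}).$$
Take a union bound over the at most $T^2$ windows. Since $\nabla_h\mathcal L=h$, the case $\ell=1$ proves the claim about iterates. All windows with $\ell\le\eta^{-4/3}$ have gradient norm $\Omega(\eta^{2/3}T^{-\delta})$.

**Long windows.** The variables $\xi_t=\sin(\phi_t-\zeta'_t)$ are i.i.d. and symmetric. In the polar frame at $c_t$, the point $c_{t+1}$ has components
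$$\rho_t-\eta_{g,t}(\rho_t-1)\qquad\text{and}\qquad\eta_{g,t}\xi_t/\rho_t .$$
By induction,
$$0\le\rho_{t+1}-1\le(1-\eta_{g,t})(\rho_t-1)+\eta_{g,t}^2/2 .$$
Thus $\rho_t\le5/4$ always. Unrolling from time $\lfloor T/4\rfloor$ gives $\rho_t=1+O(\eta)$ on $[T_0,T]$.

The lifted angle $\phi_t$ is a martingale. Its increments have size at most $\eta_{g,t}$ and conditional variance $\Omega(\eta^2)$. By Kolmogorov's inequality, with probability at least $1-\eta_g^2\ge3/4$, we have $|\phi_t-\phi_{T_0}|\le1$ throughout $[T_0,T]$. Every average $\bar c$ then satisfies $\|\bar c\|\ge\cos1>1/2$, so the gradient in $c$ at $\bar c$ has norm $\big|1-\|\bar c\|\big|$.

Let $k=\lceil\eta^{-4/3}T^{-\delta}\rceil$. Given the past, $\phi_{t+k}-\phi_t$ has second moment $\Theta(k\eta^2)=o(1)$ and fourth moment $O(k^2\eta^4)$. By the Paley–Zygmund inequality, $\|c_{t+k}-c_t\|^2=\Omega(k\eta^2)$ with conditional probability $\Omega(1)$.

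In a window of length $\ell>\eta^{-4/3}$, each residue class modulo $k$ supplies $\Omega(T^\delta)$ nonoverlapping increments. Apply Azuma's inequality and a union bound over windows and classes. With probability $1-o(1)$, a constant fraction of the increments are this large in every class of every such window. Therefore
$$\frac1\ell\sum_t\|c_t-\bar c\|^2\ge\frac1{4\ell}\sum_t\|c_{t+k}-c_t\|^2=\Omega(\eta^{2/3}T^{-\delta}),$$
where all indices lie in the window.

The left side equals $1+O(\eta)-\|\bar c\|^2$. Since $\delta<1/6$, we have $\eta=o(\eta^{2/3}T^{-\delta})$. Hence $1-\|\bar c\|=\Omega(\eta^{2/3}T^{-\delta})$.

All these events hold together with probability at least $3/4-o(1)$. On their intersection, every window average has gradient norm $\Omega\big(\max\{\eta^{2/3}T^{-\delta},\,T^{\bar\alpha-1}\}\big)$, which is the claim. ∎
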